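# A short proof of the oracle inequality for penalized volatility density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We return to the risk bound of Comte and Genon-Catalot (2006) for the penalized projection estimator of the density of $\ln V_t$ in the model $dY_t=\sqrt{V_t}\,dW_t$. We give a short proof in which Hoeffding's inequality, applied at one frequency at a time, replaces both Talagrand's inequality and the summation over models. The volatility is taken continuous, stationary and independent of $W$, with an integrable $\beta$- or $\rho$-mixing coefficient. We also require a square integrable density with a first moment, and a mean square bound on the discretization error for a step $\Delta\le1$. These conditions follow from the original ones. The constants are explicit, and the bound holds for any finite collection of cut-offs.

**Keywords.** Adaptive estimation. Deconvolution. Hoeffding's inequality. Oracle inequality. Stochastic volatility

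## 1 Introduction

This paper deals with the stochastic volatility model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0, \tag{1}$$
in which the positive stationary process $(V_t)$ is hidden and independent of the Brownian motion $(W_t)$. The data are $Y_\Delta,\dots,Y_{n\Delta}$, and the unknown is the density $f$ of $\ln V_0$. Taking logarithms of the squared increments turns this into a deconvolution problem with super-smooth noise.

Kernel estimators of $f$ were studied by van Es *et al.* (2003). Comte and Genon-Catalot (2006), hereafter CG, adapted the penalized projection method of Comte *et al.* (2006) to the model. Their main result (Theorem 5.1 in the preprint version, whose numbering we follow) is an oracle inequality for a data-driven cut-off; see also the survey by van Es *et al.* (2011). Its proof applies Talagrand's (1996) inequality, conditionally on $V$, to a supremum over the unit ball of each model, and then sums over the models. Dependence is handled through Viennet's (1997) variance inequality. Comte *et al.* (2008) treat general dependent inputs, again with concentration inequalities and with a restricted range of cut-offs.

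We show that no supremum needs to be studied. The stochastic error is an integral over frequencies, and the penalty is large enough to be compared with the integrand. At frequency $x$, a deviation of order $\sqrt{|x|/n}$ is so unlikely, by Hoeffding's inequality, that it offsets the exponential weight due to deconvolution. Integrating the excess over the whole line produces a single random variable which controls all models together. Under the assumptions of Section 2, which are weaker than those of CG, this gives their theorem in full, with explicit constants.

Several ingredients come from earlier work. The comparison of penalized contrasts is the usual starting point of model selection (Birgé and Massart (1997)). The separation of noise from volatility by conditioning, and the bound on the discretization bias, are those of CG. Covariances of complex exponentials are used as in Comte *et al.* (2008). The closest use of Hoeffding's inequality that we know is by Duval and Kappus (2019) and Ammous *et al.* (2023). They apply it at each frequency to different estimators, which threshold the empirical characteristic function at a level of order $\sqrt{\ln(n)/n}$, in the spirit of Donoho and Johnstone (1994). Frequency-dependent deviation levels appear in Neumann and Reiß (2009) and Kappus (2014). Our contribution is to make a pointwise argument work for the penalized estimator itself, with its penalty unchanged.

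Section 2 lists the assumptions and Section 3 recalls the estimator. The terms of the risk are bounded in Section 4, and the oracle inequality is stated and discussed in Section 5. The remaining proofs are in Section 6.

## 2 Model and assumptions

### 2.1 Stationarity and mixing

We work with model (1) under the following conditions.

**(H₀)** The Brownian motion $(W_t)$ and the process $(V_t)$ are independent.

**(H₁)** $(V_t)$ is strictly stationary, with continuous paths in $(0,+\infty)$.

**(H₂)** $A_2=\int_0^{+\infty}m(t)\,dt<+\infty$, where $m$ is either the $\beta$-mixing coefficient $\beta_V$ or the $\rho$-mixing coefficient $\rho_V$ of $(V_t)$.

Both coefficients are nonincreasing, and we use them only through their defining properties (see Bradley (2005)). Let $U$ be a real function of $(V_u)_{u\le s}$ and $U'$ a real function of $(V_u)_{u\ge s+t}$. Then the law of $(U,U')$ and the product of its marginals differ by at most $\beta_V(t)$ on every Borel set. If both variables are square integrable, then $|\mathrm{cov}(U,U')|\le\rho_V(t)\sqrt{\mathrm{Var}(U)\mathrm{Var}(U')}$.

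### 2.2 Observations and moment conditions

Throughout, $n\ge3$ and $0<\Delta\le1$. Put
$$X_0=\ln V_0,\qquad \bar X_k=\ln\Big(\frac1\Delta\int_{(k-1)\Delta}^{k\Delta}V_s\,ds\Big),\qquad Z_k=\ln\frac{(Y_{k\Delta}-Y_{(k-1)\Delta})^2}{\Delta}.$$
Given $V$, the increments of $Y$ are independent centered Gaussian variables with variances $\Delta e^{\bar X_k}$. Hence
$$Z_k=\bar X_k+\eta_k,\qquad \eta_k=\ln(\varepsilon_k^2), \tag{2}$$
where the $\varepsilon_k$ are i.i.d. $\mathcal N(0,1)$ and independent of $V$. We add two conditions.

**(H₃)** $X_0$ has a density $f\in\mathbb L^2(\mathbb R)$, and $\mu=\mathbb E|X_0|<+\infty$.

**(H₄)** $\mathbb E[(\bar X_1-X_0)^2]\le c\Delta$.

**Comments on the assumptions.**

• Assumptions (A₀)–(A₄) of CG imply (H₀)–(H₄), with the same $A_2$ and $c$. Indeed, they take $f$ bounded, hence square integrable, and $\mathbb E(X_0^2)$ finite. The range $\Delta\le1$ is that of their (A₄).

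• We do not use the Markov property, nor their assumption (A₅) that $\bar X_k$ has a square integrable density.

## 3 The estimator

### 3.1 Notation

We write $t^*(x)=\int e^{ixu}t(u)\,du$ for the Fourier transform, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$. The characteristic function of $\eta_1$ is $f_\eta^*(x)=2^{ix}\Gamma(\frac12+ix)/\sqrt\pi$. Euler's reflection formula gives $|\Gamma(\frac12+ix)|^2=\pi/\cosh(\pi x)$, so that
$$\frac1{|f_\eta^*(x)|^2}=\cosh(\pi x),\qquad \Phi_\eta(L):=\int_{-\pi L}^{\pi L}\frac{dx}{|f^*_\eta(x)|^2}=\frac2\pi\sinh(\pi^2L). \tag{3}$$

### 3.2 Projection and selection

For $L>0$, let $S_L$ be the space of real square integrable functions whose Fourier transform vanishes outside $[-\pi L,\pi L]$. With $\varphi(x)=\sin(\pi x)/(\pi x)$, the functions $\varphi_{L,j}(x)=\sqrt L\,\varphi(Lx-j)$, $j\in\mathbb Z$, form an orthonormal basis of $S_L$. Fix an integer $K_n\ge1$, and let $S_L^{(n)}$ be the span of the $\varphi_{L,j}$ with $|j|\le K_n$. The orthogonal projections of $f$ on $S_L$ and $S_L^{(n)}$ are denoted by $f_L$ and $f_L^{(n)}$.

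The contrast of CG is, for $t\in S_L$,
$$\gamma_n(t)=\|t\|^2-\frac1\pi\int\psi_n(x)\,t^*(-x)\,dx,\qquad \psi_n(x)=\frac1{nf_\eta^*(x)}\sum_{k=1}^ne^{ixZ_k}, \tag{4}$$
and $\hat f_L$ is its minimizer over $S_L^{(n)}$. Given a finite nonempty set $\mathcal L\subset(0,+\infty)$, the selected cut-off is
$$\hat L=\arg\min_{L\in\mathcal L}\big\{\gamma_n(\hat f_L)+\mathrm{pen}(L)\big\},\qquad \mathrm{pen}(L)=\kappa\,\frac{(1+L)\Phi_\eta(L)}n, \tag{5}$$
the smallest minimizer being taken in case of a tie. In CG, $\mathcal L=\{1,\dots,\lfloor\ln n\rfloor\}$.

## 4 Study of the quadratic risk

### 4.1 A deterministic inequality

For $M>0$, set
$$Q(M)=\frac1{2\pi}\int_{-\pi M}^{\pi M}|\psi_n(x)-f^*(x)|^2dx.$$
By (4) and Parseval's formula, every $t\in S_M$ satisfies
$$\gamma_n(t)=\|t-f\|^2-\|f\|^2-2\nu_n(t),\qquad \nu_n(t)=\frac1{2\pi}\int(\psi_n-f^*)(x)\,t^*(-x)\,dx,$$
and the Cauchy–Schwarz inequality gives $|\nu_n(t)|\le\|t\|\sqrt{Q(M)}$.

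Fix $L\in\mathcal L$, and let $a=\|\hat f_{\hat L}-f\|$, $b=\|f_L^{(n)}-f\|$ and $M=\max(L,\hat L)$. The function $\hat f_{\hat L}-f_L^{(n)}$ lies in $S_M$ and has norm at most $a+b$. Since $\gamma_n(\hat f_{\hat L})+\mathrm{pen}(\hat L)\le\gamma_n(f_L^{(n)})+\mathrm{pen}(L)$, we get
$$a^2\le b^2+2(a+b)\sqrt{Q(M)}+\mathrm{pen}(L)-\mathrm{pen}(\hat L).$$
Now $2(a+b)\sqrt{Q(M)}\le\frac12(a^2+b^2)+4Q(M)$, and therefore
$$\|\hat f_{\hat L}-f\|^2\le3\|f-f_L^{(n)}\|^2+8Q(M)+2\,\mathrm{pen}(L)-2\,\mathrm{pen}(\hat L). \tag{6}$$

### 4.2 The approximation term

The cost of keeping finitely many coefficients is as follows.

**Proposition 4.1** *Under* (H₃)*, for every $L>0$,*
$$\|f-f_L^{(n)}\|^2\le\|f-f_L\|^2+\frac{L(1+2\mu L)}{K_n}.$$

### 4.3 The stochastic term

We separate the contributions of the noise and of the volatility by writing $\psi_n-f^*=N/f_\eta^*+D$, where
$$N(x)=\frac1n\sum_{k=1}^n\big(e^{ixZ_k}-e^{ix\bar X_k}f_\eta^*(x)\big),\qquad D(x)=\frac1n\sum_{k=1}^ne^{ix\bar X_k}-f^*(x).$$
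Each is bounded at a fixed frequency.

**Lemma 4.1** *Under* (H₀)–(H₁)*, for all $x\in\mathbb R$ and $y\ge0$,*
$$\mathbb E\big(n|N(x)|^2-y\big)_+\le16\,e^{-y/4}.$$

**Lemma 4.2** *Under* (H₁)–(H₄)*, for all $x\in\mathbb R$,*
$$\mathbb E|D(x)|^2\le\frac{4(1+A_2)}{n\Delta}+c\Delta x^2.$$

Integration over $x$ then yields the central estimate of the paper.

**Proposition 4.2** *Under* (H₀)–(H₄)*, there is a random variable $R\ge0$ such that, simultaneously for all $M>0$,*
$$Q(M)\le8\pi\,\frac{(1+M)\Phi_\eta(M)}n+R, \tag{7}$$
*and*
$$8\,\mathbb E(R)\le\frac{26}n+\frac{7(1+A_2)\ln n}{n\Delta}+\frac c{18}\,\Delta\ln^3n. \tag{8}$$

## 5 The adaptive estimator

### 5.1 Main result

**Theorem 5.1** *Assume* (H₀)–(H₄)*, with $n\ge3$ and $0<\Delta\le1$. For every $\kappa\ge32\pi$ and every finite nonempty $\mathcal L\subset(0,+\infty)$, the estimator defined by (4)–(5) satisfies*
$$\begin{aligned}\mathbb E\|\hat f_{\hat L}-f\|^2\le{}&\min_{L\in\mathcal L}\Big\{3\|f-f_L\|^2+4\,\mathrm{pen}(L)+\frac{3L(1+2\mu L)}{K_n}\Big\}\\&+\frac{26}n+\frac{7(1+A_2)\ln n}{n\Delta}+\frac c{18}\,\Delta\ln^3n.\end{aligned}$$

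The theorem of CG, including its numerical factor $4\pi$, is a special case.

**Corollary 5.1** *Under the same assumptions, with $\kappa\ge32\pi$ and $\mathcal L=\{1,\dots,\lfloor\ln n\rfloor\}$,*
$$\begin{aligned}\mathbb E\|\hat f_{\hat L}-f\|^2\le{}&K\inf_{L\in\mathcal L}\Big(\|f-f_L\|^2+\frac{(1+L)\Phi_\eta(L)}n\Big)\\&+\frac{C'\ln^2n}{K_n}+\frac{4\pi(1+A_2)\ln n}{n\Delta}+C\Delta\ln^3n,\end{aligned}$$
*where $K=4\kappa+3$, $C'=3(1+2\mu)$ and $C=c/18$.*

### 5.2 Discussion

The proof shows directly what the factor $1+L$ in the penalty pays for. Lemma 4.1 is used at the level $y=8\pi|x|$, so that $e^{-y/4}$ decays faster than $\cosh(\pi x)$ grows. On $[-\pi L,\pi L]$ this level is at most of order $L$. We have not tried to optimize the value $32\pi$.

The variable $R$ does not involve $\mathcal L$, so neither the size nor the largest element of the collection enters the remainder. In comparison, the last step of the proof in CG takes $\Phi_\eta(L)/n$ bounded over the collection, which by (3) confines $L$ to about $\ln(n)/\pi^2$. The present argument covers the whole range $L\le\ln n$ of their statement, as well as finer or longer grids.

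## 6 Appendix: Proofs

**Proof of Proposition 4.1.** We have $\langle f,\varphi_{L,j}\rangle=\sqrt L\,\mathbb E\varphi(LX_0-j)$. By orthogonality and Jensen's inequality,
$$\|f-f_L^{(n)}\|^2-\|f-f_L\|^2=\sum_{|j|>K_n}\langle f,\varphi_{L,j}\rangle^2\le L\,\mathbb E\,T(LX_0),\qquad T(y)=\sum_{|j|>K_n}\varphi^2(y-j).$$
It suffices to show that $T(y)\le(1+2|y|)/K_n$.

If $|y|\le K_n/2$, then $|y-j|\ge|j|/2$ in every term, so $T(y)\le8\pi^{-2}\sum_{j>K_n}j^{-2}\le1/K_n$. If $|y|>K_n/2$, note that $\varphi(y-j)$ is the $j$-th Fourier coefficient of $u\mapsto e^{iuy}$ on $[-\pi,\pi]$. Bessel's inequality then gives $T(y)\le1\le2|y|/K_n$. □

**Proof of Lemma 4.1.** Hoeffding's (1963) inequality states that, for independent variables $U_1,\dots,U_n$ with values in $[-1,1]$ and $r>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{k=1}^n(U_k-\mathbb EU_k)\Big|\ge r\Big)\le2e^{-nr^2/2}.$$
By (2), conditionally on $V$, the variables $e^{ixZ_k}$ are independent with means $e^{ix\bar X_k}f_\eta^*(x)$. The inequality therefore applies, given $V$, to the real and imaginary parts of $N(x)$. If $n|N(x)|^2>s$, one of these parts exceeds $\sqrt{s/(2n)}$ in absolute value. Hence $\mathbb P(n|N(x)|^2>s)\le4e^{-s/4}$, and it remains to integrate over $s\in(y,+\infty)$. □

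**Proof of Lemma 4.2.** For $j\ge0$, let
$$r_j=\mathrm{cov}\big(\cos(x\bar X_1),\cos(x\bar X_{1+j})\big)+\mathrm{cov}\big(\sin(x\bar X_1),\sin(x\bar X_{1+j})\big).$$
The Cauchy–Schwarz inequality gives $r_1\le r_0\le1$. For $j\ge2$, the variable $\bar X_1$ depends on $V$ before time $\Delta$, and $\bar X_{1+j}$ on $V$ after time $j\Delta$. This implies $r_j\le2m((j-1)\Delta)$. Indeed, when $m=\rho_V$, each of the two covariances is at most $m((j-1)\Delta)$. When $m=\beta_V$, $r_j$ is the integral of $\cos(x(u-v))$ against the difference between the law of $(\bar X_1,\bar X_{1+j})$ and the product of its marginals. The total variation of this signed measure is at most $2m((j-1)\Delta)$.

By stationarity and the bound $|e^{ixu}-e^{ixv}|\le|x||u-v|$,
$$\begin{aligned}\mathbb E|D(x)|^2&=\frac1n\Big(r_0+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)r_j\Big)+\big|\mathbb E\big(e^{ix\bar X_1}-e^{ixX_0}\big)\big|^2\\&\le\frac1n\Big(3+4\sum_{j\ge1}m(j\Delta)\Big)+x^2\,\mathbb E[(\bar X_1-X_0)^2].\end{aligned}$$
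As $m$ is nonincreasing, the last series is at most $A_2/\Delta$. We conclude with (H₄) and $\Delta\le1$. □

**Proof of Proposition 4.2.** Let $I=\{x:\pi|x|\le\ln n\}$. Outside $I$ we have $\cosh(\pi x)>n/2$, while $|D(x)|\le2$ everywhere. Thus, for all $x$,
$$|D(x)|^2\le\frac{8\cosh(\pi x)}n+|D(x)|^2\mathbf 1_I(x),\qquad n|N(x)|^2\le8\pi|x|+\big(n|N(x)|^2-8\pi|x|\big)_+.$$
By (3), $|\psi_n-f^*|^2(x)\le2\cosh(\pi x)|N(x)|^2+2|D(x)|^2$. It follows that
$$|\psi_n(x)-f^*(x)|^2\le\frac{16(1+\pi|x|)\cosh(\pi x)}n+h(x), \tag{9}$$
where
$$h(x)=\frac{2\cosh(\pi x)}n\big(n|N(x)|^2-8\pi|x|\big)_++2|D(x)|^2\mathbf 1_I(x).$$
Define $R=(2\pi)^{-1}\int_{\mathbb R}h(x)\,dx$. For $|x|\le\pi M$ we have $1+\pi|x|\le\pi^2(1+M)$, so integrating (9) over $[-\pi M,\pi M]$ gives (7).

Next, Tonelli's theorem, the two lemmas and $\cosh(\pi x)\le e^{\pi|x|}$ yield
$$\begin{aligned}\mathbb E(R)&\le\frac{16}{\pi n}\int_{\mathbb R}e^{-\pi|x|}dx+\frac1\pi\int_I\Big(\frac{4(1+A_2)}{n\Delta}+c\Delta x^2\Big)dx\\&=\frac{32}{\pi^2n}+\frac{8(1+A_2)\ln n}{\pi^2n\Delta}+\frac{2c\Delta\ln^3n}{3\pi^4}.\end{aligned}$$
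This is (8), since $256/\pi^2<26$, $64/\pi^2<7$ and $16/(3\pi^4)<1/18$. □

**Proof of Theorem 5.1.** Fix $L\in\mathcal L$ and let $M=\max(L,\hat L)$. Inequality (7) holds for all $M$ at once, hence for this random value. As $\kappa\ge32\pi$,
$$8Q(M)\le2\,\mathrm{pen}(M)+8R\le2\,\mathrm{pen}(L)+2\,\mathrm{pen}(\hat L)+8R.$$
When this is inserted in (6), the terms $\mathrm{pen}(\hat L)$ cancel:
$$\|\hat f_{\hat L}-f\|^2\le3\|f-f_L^{(n)}\|^2+4\,\mathrm{pen}(L)+8R.$$
Take expectations, apply Proposition 4.1 and (8), and minimize over $L$. □

**Proof of Corollary 5.1.** For $1\le L\le\ln n$, we have $L(1+2\mu L)\le(1+2\mu)\ln^2n$. Moreover $\Phi_\eta(L)\ge2\pi L$, so $26\le3(1+L)\Phi_\eta(L)$. Since $7<4\pi$, the bound follows from Theorem 5.1. □
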